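\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\rk}{{\sf r}}
\newcommand{\hgt}{{\sf ht}}
\newcommand{\Hom}{{\rm Hom}}

\title{Stable Matchings of Vector Spaces:\\
Deferred Acceptance Computes the Noncommutative Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend stable matchings under matroid constraints to markets in which
the two sides may be vector spaces and an edge may be a matrix of
arbitrary rank. In such markets, deferred acceptance by itself computes
the noncommutative rank. For $m$ matrices of order $n$ over any field, it
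finds this rank and an optimal shrunk subspace with $O(mn^4)$ field
operations. The algorithm is deterministic and consists only of Gaussian
eliminations on $2n$ columns. Over the rationals, all its numbers have
polynomial size. It yields a min--max theorem that contains both the
matroid intersection theorem and a K\H{o}nig-type formula for the
noncommutative rank. When preferences contain ties, the same method
decides whether a strongly stable matching exists. For matrices over a
finite field or the rationals, this problem is solved in polynomial time.
\end{abstract}

\section{Introduction}

In the model of Gale and Shapley~\cite{GS62}, doctors and hospitals rank
each other strictly, and the deferred acceptance algorithm finds a stable
matching. Once ties are allowed, stability can be defined in several
ways~\cite{I94}. Strong stability excludes every pair in which one agent
gains and the other does not lose. Some instances have no such matching.

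Both theories extend to matroid constraints. Fleiner~\cite{F03} treated
strict preferences. Kamiyama~\cite{K22} decided the existence of a
strongly stable matching in polynomial time when the hospital side is a
matroid, and later when both sides are matroids~\cite{K26}. The algorithm
of~\cite{K22} is our starting point. It cuts the matroid into minors along
the ties, and it calls matroid intersection and submodular function
minimization to decide which edges to reject.

If both matroids are represented over a field, then an edge is a pair of
vectors, that is, a matrix of rank one~\cite{L89}. We ask what happens
when the edges are matrices $A_1,\dots,A_m \in \FF^{n \times n}$ of
arbitrary rank. The minimization problem in~\cite{K22} then becomes the
search for a \emph{shrunk subspace}: a subspace $P$ whose image
$A_1P+\dots+A_mP$ has smaller dimension than $P$. The largest possible
loss of dimension is $n$ minus the \emph{noncommutative rank} of
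$x_1A_1+\dots+x_mA_m$~\cite{FR04}. Computing this rank is a central
problem of algebraic complexity. For example, it contains identity testing
for noncommutative rational formulas~\cite{GGOW20}. One would expect an
algorithm for stable matchings of matrices to need it as a subroutine.
We show that the dependence goes the other way.

{\bf Our contribution.}
We define markets on two lattices with submodular rank functions. They
include pairs of arbitrary matroids and families of matrices. Our results
are as follows.
\begin{itemize}
\item
Take $n+1$ copies of the edge set, where $n$ bounds the ranks, and let the
two sides order these copies oppositely. Then every stable matching has
maximum size and exhibits a minimum cover (Theorem~\ref{theorem:minmax}).
\item
Consequently, deferred acceptance finds the noncommutative rank and an
optimal shrunk subspace with $O(mn^4)$ operations over any field. It finds
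a $(1+\varepsilon)$-approximation of the rank with $O(mn^3/\varepsilon)$
operations. Over $\QQ$ it is strongly polynomial
(Theorem~\ref{theorem:ncrank}). We also obtain a formula for the
noncommutative rank as a maximum over changes of bases
(Corollary~\ref{corollary:corner}).
\item
With ties, one run of deferred acceptance decides whether a strongly
stable matching exists, using $O(mn^2)$ lattice operations. For matrices
over a finite field or $\QQ$, the problem is solvable in polynomial time
(Theorem~\ref{theorem:strong}).
\item
For matrices and strict preferences, the stable matchings correspond to
the common invariant subspaces of an efficiently computable family of
linear maps (Theorem~\ref{theorem:structure}). This family plays the role
of the rotation poset~\cite{IL86}.
\end{itemize}

{\bf Related work.}
The noncommutative rank is known to be computable in deterministic
polynomial time. Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW20}
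proved this over $\QQ$ by operator scaling, and Franks, Soma, and
Goemans~\cite{FSG23} extended that method to find shrunk subspaces.
Ivanyos, Qiao, and Subrahmanyam~\cite{IQS18} handled arbitrary fields by
\emph{blow-ups}, in which each variable is replaced by a matrix. Explicit
blow-ups also underlie the recent parallel algorithm of~\cite{CGGRT26}.
Hamada and Hirai~\cite{HH21} work, as we do, with chains of subspaces of
the original spaces. They run a proximal point method on a CAT(0) space,
and over $\QQ$ they avoid the growth of numbers by a $p$-adic reduction.
A combinatorial algorithm was known for matrices partitioned into
$2\times 2$ blocks~\cite{HI22}. See~\cite{W26} for related linear min--max
theorems. Our algorithm uses no blow-up, field extension, or numerical
approximation, and we know of no earlier deterministic bound as small as
$O(mn^4)$ for the general problem. For comparison, the standard randomized
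test, based on~\cite{DM17}, computes the rank of a matrix of order about
$n^2$.

Several of our tools come from the theory of stable matchings. The
fixed-point view follows Subramanian~\cite{S94} and Fleiner~\cite{F03}.
Levels were used by Kavitha~\cite{Ka14} to make deferred acceptance return
large matchings in graphs. Huang and Kobayashi~\cite{HK26} relate an
auction for matroid intersection to stable sets of replicated elements.
Forbidden pairs were studied in~\cite{DFFS03}. On the algebraic side,
alternating images and preimages appear in Wong sequences~\cite{IKQS15}.
For matroids, the equality in Theorem~\ref{theorem:minmax} is due to
Edmonds~\cite{E70}, and the polynomial solvability in
Theorem~\ref{theorem:strong} is due to Kamiyama~\cite{K22,K26}.

\section{Preliminaries}

We write $[z] := \{1,\dots,z\}$. A \emph{ranked lattice} is a possibly
infinite lattice with least element $\bot$ and greatest element $\top$,
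together with an integer-valued function $\rk$ that has the following
properties.
\begin{itemize}
\item[\bf (R1)] $\rk(\bot)=0$, and $X < X'$ implies $\rk(X)<\rk(X')$.
\item[\bf (R2)] $\rk(X)+\rk(X') \ge \rk(X \vee X')+\rk(X \wedge X')$.
\end{itemize}
An interval of a ranked lattice is ranked after $\rk$ is shifted. A finite
product of ranked lattices is ranked by the sum of the ranks.

\subsection{Problem formulation}

A \emph{market} consists of two ranked lattices $\LL_D$ and $\LL_H$, whose
ranks are at most $n$, and a set $E=[m]$ of \emph{edges}. An edge $e$ is a
pair of order-reversing maps $\alpha_e \colon \LL_H \to \LL_D$ and
$\beta_e \colon \LL_D \to \LL_H$ such that, for all $X \in \LL_D$ and
$Y \in \LL_H$,
\begin{equation} \label{eq:edge}
\rk(X \vee \alpha_e(Y))-\rk(X) = \rk(Y \vee \beta_e(X))-\rk(Y).
\end{equation}
We call this common value $\rho_e(X,Y)$. One should think of $X$ and $Y$
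as the parts of the two sides that are already taken, and of $\rho_e(X,Y)$
as the amount that $e$ can still match. A \emph{lattice operation} is a
join or an evaluation of $\rk$, $\alpha_e$, or $\beta_e$. The elements
$\bot$ and $\top$ are given.

A \emph{cover} is a pair $(P,Q) \in \LL_D \times \LL_H$ such that
$\rho_e(P,Q)=0$, or equivalently $\alpha_e(Q) \le P$, for every $e \in E$.
Its \emph{value} is $\rk(P)+\rk(Q)$.

A \emph{list} is a finite set $J$ of copies of edges with two linear
orders $<_D$ and $<_H$. Earlier copies are preferred. An edge may have any
number of copies, and a copy inherits all the data of its edge. A
\emph{state} of $J$ is a family $Z=(X_j,Y_j)_{j \in J}$ of elements of
$\LL_D \times \LL_H$. We write $X_j^-$ for $X_i$, where $i$ immediately
precedes $j$ in $<_D$, and we put $X_j^- := \bot$ if $j$ is first. We
write $X_{\rm end}$ for the $X$-component of the last copy in $<_D$ (or
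$\bot$ if $J=\emptyset$). We define $Y_j^-$ and $Y_{\rm end}$ from $<_H$
in the same way. The \emph{amount} of $j$ is $\rho_j(X_j^-,Y_j^-)$. The
state is \emph{stable} if
\begin{equation} \label{eq:stable}
X_j = X_j^- \vee \alpha_j(Y_j^-), \qquad
Y_j = Y_j^- \vee \beta_j(X_j^-) \qquad (j \in J).
\end{equation}
That is, each copy takes everything that better copies have left to it.

A \emph{matching} $\mu$ is a list together with a stable state of it. Its
\emph{size} $|\mu|$ is the sum of the amounts. Summing \eqref{eq:edge}
along each of the two orders gives
\begin{equation} \label{eq:size}
|\mu| = \rk(X_{\rm end}) = \rk(Y_{\rm end}) \le n.
\end{equation}

Preferences with ties are given by \emph{grades} $a_e,b_e \in [m]$ for the
two sides, where a smaller grade is better. A matching is \emph{sorted} if
$a_j$ is non-decreasing along $<_D$ and $b_j$ is non-decreasing along
$<_H$. For a sorted matching and $0 \le i \le m$, let $X[i]$ be the join
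of all $X_j$ with $a_j \le i$, and let $Y[i]$ be the join of all $Y_j$
with $b_j \le i$. A sorted matching is \emph{strongly stable} if
\begin{equation} \label{eq:strong}
\rho_e(X[a_e-1],Y[b_e]) = \rho_e(X[a_e],Y[b_e-1]) = 0 \qquad (e \in E).
\end{equation}
If there are no ties and $J=E$ is ordered by the grades, then
\eqref{eq:stable} implies \eqref{eq:strong}.

\subsection{Matroids}

Let ${\bf D}$ and ${\bf H}$ be matroids on $E$, and let $\LL_D$ and
$\LL_H$ be their lattices of flats. Let $\alpha_e(Y)$ be the closure of
$\{e\}$ in ${\bf D}$ if $e \notin Y$, and $\bot$ otherwise. Define
$\beta_e$ symmetrically. Both sides of \eqref{eq:edge} equal $1$ if
$e \notin X \cup Y$, and $0$ otherwise.

In a matching, the copies of amount $1$ form a common independent set $I$,
and $X_j$ and $Y_j$ are the closures of initial segments of $I$.
Conversely, a common independent set with any two linear orders gives a
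matching.

For a sorted matching, $Y[i]$ is the closure of
$\{f \in I \mid b_f \le i\}$. So, for $e \notin I$, we have
$e \notin Y[b_e-1]$ exactly when $I+e$ is independent in ${\bf H}$ or $e$
can replace an element of $I$ that is no better than $e$. In the language
of~\cite{K22}, $e$ weakly blocks $I$ on ${\bf H}$. Likewise,
$e \notin Y[b_e]$ means that $e$ strongly blocks $I$ on ${\bf H}$. For
$e \in I$, condition \eqref{eq:strong} always holds. Hence, when ${\bf D}$
is the partition matroid of the doctors, \eqref{eq:strong} is the strong
stability of~\cite{K22}.

\subsection{Matrices}

Let $A_1,\dots,A_m$ be $n \times n$ matrices over a field $\FF$. Let
$\LL_H$ be the lattice of subspaces of $\FF^n$, ranked by dimension. Let
$\LL_D$ be the same lattice \emph{turned upside down}, ranked by
codimension. Thus, in $\LL_D$, the join is the intersection and
$\bot=\FF^n$. A subspace $X \in \LL_D$ represents the doctors who are
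still free. Define
\begin{equation*}
\alpha_e(Y) := A_e^{-1}Y = \{w \mid A_ew \in Y\}, \qquad
\beta_e(X) := A_eX.
\end{equation*}
Both sides of \eqref{eq:edge} equal the rank of the map
$X \to \FF^n/Y$ induced by $A_e$. We call this a \emph{matrix market}. In
it, \eqref{eq:stable} reads
\begin{equation} \label{eq:matrix}
X_j = X_j^- \cap A_j^{-1}Y_j^-, \qquad Y_j = Y_j^- + A_jX_j^-.
\end{equation}
A cover is a pair of subspaces with $A_eP \subseteq Q$ for every $e$. The
same definitions apply to homomorphisms between two modules of finite
length, with length in place of dimension.

The noncommutative rank of $A_1,\dots,A_m$ is the rank of $\sum_e x_eA_e$
over the free skew field generated by $x_1,\dots,x_m$. We use only the
following fact about it.

\begin{lemma}[Fortin and Reutenauer~\cite{FR04}] \label{lemma:FR}
The noncommutative rank equals the minimum of $n-\dim P+\dim Q$ over all
covers $(P,Q)$.
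\end{lemma}

For a matrix $A$ and subspaces $X,Y \subseteq \FF^n$, define
\begin{equation*}
\Gamma_A(X,Y) := \{(u+Aw,\,w) \mid u \in Y,\ w \in X\}
\subseteq \FF^n \times \FF^n.
\end{equation*}
This space has dimension $\dim X+\dim Y$. Its projection to the first
factor is $Y+AX$, and the kernel of this projection is
$\{0\} \times (X \cap A^{-1}Y)$. So it holds both right-hand sides of
\eqref{eq:matrix}.

Over $\QQ$ we measure subspaces by their height~\cite{Sch67}. For a
subspace $S \subseteq \QQ^N$ of dimension $s$, let $p(S)$ be a primitive
integer vector spanning the line $\bigwedge^s S$. Put
$\hgt(S) := \log_2 \|p(S)\|_2 \ge 0$. Coordinate subspaces, including
$\{0\}$, have height $0$. Up to sign, the entries of the reduced row
echelon basis of $S$ are ratios of coordinates of $p(S)$. Hence they have
$O(1+\hgt(S))$ bits.

\begin{lemma} \label{lemma:height}
Let $A$ be an $n \times n$ integer matrix whose entries have absolute
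value at most $\Delta$, and let $c := 2n\log_2(1+n\Delta)$. For all
subspaces $X,Y \subseteq \QQ^n$,
\begin{equation*}
\hgt(X \cap A^{-1}Y)+\hgt(Y+AX) \le \hgt(\Gamma_A(X,Y))
\le \hgt(X)+\hgt(Y)+c.
\end{equation*}
\end{lemma}
\begin{proof}
A tensor product of primitive vectors is primitive, so
$\hgt(Y \times X)=\hgt(X)+\hgt(Y)$. The space $\Gamma := \Gamma_A(X,Y)$ is
the image of $Y \times X$ under $(u,w) \mapsto (u+Aw,w)$. This is an
invertible integer map of norm at most $1+n\Delta$. Its exterior power
sends $p(Y \times X)$ to a non-zero integer multiple of $p(\Gamma)$, which
gives the second inequality.

Put $X' := X \cap A^{-1}Y$ and $Y' := Y+AX$. Choose a basis of $\Gamma$
that consists of lifts of a basis of $Y'$ and a basis of
$\{0\} \times X'$. Expanding its wedge product, we see that the component
of $p(\Gamma)$ in
$\bigwedge^{\dim Y'}\QQ^n \otimes \bigwedge^{\dim X'}\QQ^n$ is a non-zero
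multiple of $p(Y') \otimes p(X')$. This component is an integer vector of
norm at most $\|p(\Gamma)\|_2$. The first inequality follows.
\end{proof}

\section{Algorithm}

\subsection{Subroutine}

Fix a list $J$ and a set $F \subseteq J$ of forbidden copies. A state
\emph{avoids} $F$ if every copy in $F$ has amount $0$. Define a map
$\Phi_F$ on states by
\begin{equation*}
\Phi_F(Z)_j :=
\begin{cases}
\big(X_j^- \vee \alpha_j(Y_j^-),\ Y_j^- \vee \beta_j(X_j^-)\big)
& \mbox{if } j \notin F,\\
\big(X_j^-,\ Y_j^- \vee \beta_j(X_j^-)\big) & \mbox{if } j \in F.
\end{cases}
\end{equation*}
The stable states are the fixed points of $\Phi := \Phi_\emptyset$. If $Z$
avoids $F$, then $\Phi_F(Z)=\Phi(Z)$ by (R1).

Write $Z \sqsubseteq Z'$ if $X_j \ge X_j'$ and $Y_j \le Y_j'$ for every
$j$. Since $\alpha_j$ and $\beta_j$ reverse the order, $\Phi_F$ is
monotone with respect to $\sqsubseteq$. Algorithm~\ref{alg:da} is deferred
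acceptance in this setting.

\begin{algorithm}[h]
Set $(X_j,Y_j) := (\top,\bot)$ for every $j \in J$, and mark every copy.\\
\While{some copy $j$ is marked}
{
Unmark $j$, and set $(X_j,Y_j) := \Phi_F(Z)_j$.\\
If $X_j$ has changed, then mark the successor of $j$ in $<_D$, if any.\\
If $Y_j$ has changed, then mark the successor of $j$ in $<_H$, if any.
}
Output $Z$.
\caption{Deferred acceptance}
\label{alg:da}
\end{algorithm}

\begin{lemma} \label{lemma:da}
Algorithm~\ref{alg:da} uses $O(n|J|)$ lattice operations. If its output
avoids $F$, then it is stable. Otherwise, no stable state avoids $F$. In
particular, every list has a stable state.
\end{lemma}
\begin{proof}
We claim that, throughout the run, $Z \sqsubseteq \Phi_F(Z)$ and
$Z \sqsubseteq Z^*$ for every fixed point $Z^*$ of $\Phi_F$. This holds at
the start. If an iteration turns $Z$ into $Z'$, then
$Z \sqsubseteq Z' \sqsubseteq \Phi_F(Z)$. By monotonicity,
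$\Phi_F(Z) \sqsubseteq \Phi_F(Z')$ and $\Phi_F(Z) \sqsubseteq Z^*$. So the
claim is preserved.

Thus each $X_j$ only decreases and each $Y_j$ only increases. Each of them
changes at most $n$ times, so there are at most $(2n+1)|J|$ iterations.
Every unmarked copy $j$ satisfies $Z_j=\Phi_F(Z)_j$. Hence the output $Z$
is a fixed point of $\Phi_F$, and it is stable if it avoids $F$.

Suppose that a stable state $Z^*$ avoids $F$. Then $Z^*$ is a fixed point
of $\Phi_F$, so $Z \sqsubseteq Z^*$. In $Z$, the sum of all amounts is
$\rk(Y_{\rm end})$, and the sum of the amounts outside $F$ is
$\rk(X_{\rm end})$. The sum of the amounts in $F$ is therefore
\begin{equation*}
\rk(Y_{\rm end})-\rk(X_{\rm end})
\le \rk(Y^*_{\rm end})-\rk(X^*_{\rm end}) = 0.
\end{equation*}
So $Z$ avoids $F$.
\end{proof}

\subsection{Subroutine for matrices}

For a matrix market and $F=\emptyset$, we can move one vector at a time.
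An \emph{offer} is a vector that travels along $<_D$. A \emph{notice} is a
vector that travels along $<_H$ and announces a newly occupied direction.
See Algorithm~\ref{alg:vector}. A message sent to a successor that does
not exist counts as sent, but nobody receives it.

\begin{algorithm}[h]
For every $j \in J$, set $\Gamma_j := \{0\} \subseteq \FF^n \times \FF^n$.
Keep $\Gamma_j$ in reduced row echelon form.\\
\For{$i=1,\dots,n$}
{
Send the $i$th unit vector as an offer to the first copy in $<_D$.\\
\While{a message is waiting at some copy $j$}
{
Remove it. Insert $(A_jw,w)$ into $\Gamma_j$ if it is an offer $w$, and
insert $(u,0)$ if it is a notice $u$.\\
Let $(u',w')$ be the row of $\Gamma_j$ with the new pivot.\\
If $u' \neq 0$, then send the notice $u'$ to the successor of $j$ in
$<_H$. Otherwise, send the offer $w'$ to the successor of $j$ in $<_D$.
}
}
For every $j$, output the spans $X_j$ and $Y_j$ of the offers and of the
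notices sent by $j$.
\caption{Deferred acceptance for matrices}
\label{alg:vector}
\end{algorithm}

\begin{lemma} \label{lemma:vector}
Algorithm~\ref{alg:vector} finds a stable state with $O(n^3|J|)$ field
operations.
\end{lemma}
\begin{proof}
At any moment, let $X_j^{\rm in}$ and $Y_j^{\rm in}$ be the spans of the
offers and of the notices that $j$ has processed. Let $X_j$ and $Y_j$ be
the spans of those that it has sent. We show by induction that, after each
iteration of the inner loop, the messages of each kind sent by $j$ are
linearly independent, and
\begin{equation} \label{eq:invariant}
\Gamma_j=\Gamma_{A_j}(X_j^{\rm in},Y_j^{\rm in}), \qquad
X_j=X_j^{\rm in} \cap A_j^{-1}Y_j^{\rm in}, \qquad
Y_j=Y_j^{\rm in}+A_jX_j^{\rm in}.
\end{equation}

All messages of one kind that reach $j$ have the same sender. So a new
message is independent of the earlier ones of its kind, and
$\dim\Gamma_j$ grows by one. Hence there is exactly one new pivot. If it
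is among the first $n$ columns, then $u'$ lies outside the old projection
of $\Gamma_j$. The projection grows by $u'$, and the kernel is unchanged
by a dimension count. If it is among the last $n$ columns, then $u'=0$.
The kernel grows by $(0,w')$, and the projection is unchanged. This proves
the induction step.

It follows that each copy processes at most $2n$ messages, at a cost of
$O(n^2)$ operations each. At the end, $X_j^{\rm in}=X_j^-$ and
$Y_j^{\rm in}=Y_j^-$. So \eqref{eq:invariant} becomes \eqref{eq:matrix}.
\end{proof}

Repeated sums and intersections of rational subspaces can produce numbers
of exponential length. This does not happen here, because each subspace is
passed to only one copy.

\begin{lemma} \label{lemma:bits}
For integer matrices, all numbers in Algorithm~\ref{alg:vector} have size
polynomial in $|J|$ and the input size.
\end{lemma}
\begin{proof}
Let $c$ be as in Lemma~\ref{lemma:height}, where $\Delta$ bounds all the
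entries. Let $h_t$ be the value of $\sum_j(\hgt(X_j)+\hgt(Y_j))$ after $t$
iterations of the inner loop in total. Then $h_0=0$.

At most one message waits at any time. So, after iteration $t+1$, each
$X_j^{\rm in}$ and each $Y_j^{\rm in}$ equals the span of what the
relevant predecessor had sent by iteration $t$. If there is no
predecessor, it is a coordinate subspace. Distinct copies have distinct
predecessors in each order. By \eqref{eq:invariant} and
Lemma~\ref{lemma:height}, after iteration $t+1$ we have
\begin{equation*}
h_{t+1} \le \sum_{j \in J}\hgt(\Gamma_j) \le h_t+c|J|.
\end{equation*}
There are at most $2n|J|$ iterations, so $\hgt(\Gamma_j) \le 2cn|J|^2$ at
all times. This bounds the entries of all echelon forms, and hence of all
messages. An insertion multiplies a message by at most one matrix,
subtracts a combination of at most $2n$ rows whose coefficients are
entries of the inserted vector, normalizes the result, and clears one
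column. So its intermediate numbers also have polynomial size.
\end{proof}

\subsection{Description of the algorithms}

{\bf Maximum matching and minimum cover.}
For a positive integer $L$, let $J_L := E \times [L]$. Here $(e,\ell)$ is
a copy of $e$, and $\ell$ is its \emph{level}. Order the copies
lexicographically,
\begin{equation*}
\mbox{by } (\ell,e) \mbox{ in } <_D, \qquad
\mbox{by } (-\ell,e) \mbox{ in } <_H.
\end{equation*}
The algorithm finds a stable state of $J_L$ and chooses a level $\ell$
whose total amount is smallest. It outputs this matching and the pair
\begin{equation} \label{eq:output}
(P,Q) := (X_{(m,\ell)},\,Y_{(m,\ell)}).
\end{equation}

{\bf Strongly stable matching.}
Let $J^* := E \times \{0,1,\dots,n+2\}$, ordered lexicographically
\begin{equation*}
\mbox{by } (a_e,\ell,e) \mbox{ in } <_D, \qquad
\mbox{by } (b_e,-\ell,e) \mbox{ in } <_H.
\end{equation*}
Let $F^*$ consist of the copies of levels $0$ and $n+2$. The algorithm
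runs Algorithm~\ref{alg:da} on $J^*$ and $F^*$. It outputs the resulting
state if this state avoids $F^*$, and {\bf null} otherwise.

\section{Correctness}

We first state the three main theorems.

\begin{theorem} \label{theorem:minmax}
In every market, the maximum size of a matching equals the minimum value
of a cover. For every stable state of $J_L$, of size $s$ say, the pair
\eqref{eq:output} is a cover of value at most $s+\lfloor s/L \rfloor$. For
$L=n+1$, the matching is maximum, the cover is minimum, and both are found
with $O(mn^2)$ lattice operations.
\end{theorem}

\begin{theorem} \label{theorem:ncrank}
Let $A_1,\dots,A_m$ be $n \times n$ matrices over an arbitrary field.
Their noncommutative rank, and a subspace $P$ maximizing
$\dim P-\dim\sum_e A_eP$, can be found deterministically with $O(mn^4)$
field operations. For $0<\varepsilon\le 1$, the rank can be approximated
within a factor $1+\varepsilon$ with $O(mn^3/\varepsilon)$ field
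operations. Over $\QQ$, all numbers that occur have size polynomial in the
input size.
\end{theorem}

\begin{theorem} \label{theorem:strong}
In every market with grades, $O(mn^2)$ lattice operations suffice to find
a strongly stable matching or to conclude that none exists. The problem is
solvable in polynomial time for two matroids given by independence
oracles, and for matrix markets over a finite field or over $\QQ$.
\end{theorem}

\subsection{Proofs of Theorems~\ref{theorem:minmax}
and~\ref{theorem:ncrank}}

The next lemma replaces the fact that a vertex cover meets every edge of a
matching.

\begin{lemma} \label{lemma:local}
Let $(P,Q)$ be a cover, $e \in E$, $X \in \LL_D$, and $Y \in \LL_H$. Put
$X^+ := X \vee \alpha_e(Y)$ and $Y^+ := Y \vee \beta_e(X)$. Then
\begin{equation*}
\big(\rk(P \vee X^+)-\rk(P \vee X)\big)
+\big(\rk(Q \vee Y^+)-\rk(Q \vee Y)\big) \le \rho_e(X,Y).
\end{equation*}
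\end{lemma}
\begin{proof}
Put $X' := X \vee \alpha_e(Q \vee Y)$. By \eqref{eq:edge} for the pair
$(X,Q \vee Y)$, the second bracket equals $\rk(X')-\rk(X)$.

Since $\alpha_e$ reverses the order, we have
$\alpha_e(Q \vee Y) \le \alpha_e(Y)$ and
$\alpha_e(Q \vee Y) \le \alpha_e(Q) \le P$. Hence
$X' \le X^+ \wedge (P \vee X)$. By (R2) for $X^+$ and $P \vee X$, and by
(R1), the first bracket is at most $\rk(X^+)-\rk(X')$. So the sum is at
most $\rk(X^+)-\rk(X)=\rho_e(X,Y)$.
\end{proof}

\begin{lemma} \label{lemma:weak}
Every matching $\mu$ and every cover $(P,Q)$ satisfy
$|\mu| \le \rk(P)+\rk(Q)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:local} to each copy $j$ with
$(X,Y)=(X_j^-,Y_j^-)$, and add the inequalities. The first brackets
telescope along $<_D$, and the second brackets telescope along $<_H$. We
obtain
\begin{equation*}
\rk(P \vee X_{\rm end})-\rk(P)+\rk(Q \vee Y_{\rm end})-\rk(Q) \le |\mu|.
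\end{equation*}
By \eqref{eq:size}, both joins have rank at least $|\mu|$. The lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:minmax}]
Take a stable state of $J_L$. Let $s_i$ be the total amount of level $i$,
and let $\ell$ be the chosen level. Then $s_\ell \le \lfloor s/L \rfloor$.
The copy $(m,\ell)$ is the last one of its level in both orders. So, for
every edge $e$, the copy $j=(e,\ell)$ satisfies $X_j \le P$ and
$Y_j^- \le Q$. Therefore
\begin{equation*}
\alpha_e(Q) \le \alpha_e(Y_j^-) \le X_j \le P,
\end{equation*}
and $(P,Q)$ is a cover. The two orders pass through the levels in opposite
directions, so
\begin{equation*}
\rk(P)+\rk(Q) = (s_1+\dots+s_\ell)+(s_\ell+\dots+s_L) = s+s_\ell.
\end{equation*}
If $L=n+1$, then $s_\ell=0$ because $s \le n$. In this case
Lemma~\ref{lemma:weak} shows that the matching and the cover are both
optimal. Lemma~\ref{lemma:da} gives the existence of a stable state and
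the number of operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:ncrank}]
Run Algorithm~\ref{alg:vector} on $J_L$. Take $L=n+1$ for the exact
problem and $L=\min\{\lceil 1/\varepsilon \rceil,n+1\}$ for the
approximate one. By Lemma~\ref{lemma:vector}, this costs $O(mn^3L)$
operations. By Lemma~\ref{lemma:FR} and Theorem~\ref{theorem:minmax}, the
noncommutative rank lies between the size $s$ and
$s+\lfloor s/L \rfloor$. For $L=n+1$, the pair \eqref{eq:output} is a
minimum cover, so $P$ is a required subspace. Over $\QQ$, we first
multiply each matrix by a common denominator of its entries. This does not
change the market, and Lemma~\ref{lemma:bits} applies.
\end{proof}

Matchings in a matrix market have a concrete form. Call a position $(t,i)$
a \emph{corner} of a matrix $B$ if $B_{ti}$ is the only non-zero entry
$B_{t'i'}$ with $t' \ge t$ and $i' \ge i$. Lemma~\ref{lemma:FR} says that
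the noncommutative rank is the least number of rows and columns that cover
all non-zero entries after a change of bases. The following statement is
its counterpart.

\begin{corollary} \label{corollary:corner}
Over any field, the noncommutative rank of $A_1,\dots,A_m$ is the largest
$s$ with the following property. There are invertible matrices $S,T$ and
$s$ positions in distinct rows and distinct columns, each of which is a
corner of one of $SA_1T,\dots,SA_mT$.
\end{corollary}
\begin{proof}
Let $(P,Q)$ be a minimum cover for the matrices $SA_eT$. Its value does
not depend on $S$ and $T$. Let $U_i$ be spanned by the unit vectors with
indices at least $i$, and $W_t$ by those with indices at most $t$. At a
corner $(t,i)$, Lemma~\ref{lemma:local} applies with $X=U_i$,
$Y=W_{t-1}$, $X^+=U_{i+1}$, and $Y^+=W_t$, and its right-hand side is $1$.
Hence $P \cap U_i=P \cap U_{i+1}$ or $Q+W_{t-1}=Q+W_t$. The first equality
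holds for exactly $n-\dim P$ indices $i$, and the second for exactly
$\dim Q$ indices $t$. So $s \le n-\dim P+\dim Q$.

Conversely, take a maximum matching. Choose an ordered basis of the domain
in which every $X_j$ is spanned by a final segment. By \eqref{eq:matrix},
$A_j$ maps $X_j$ into $Y_j^-$ and induces an isomorphism
$X_j^-/X_j \to Y_j/Y_j^-$. For each $j$ in the order $<_H$, list the
images under $A_j$ of the basis vectors in $X_j^- \setminus X_j$, in
reverse order. Extend this sequence to a basis of the codomain. In these
bases, the block of $A_j$ that represents the isomorphism is
anti-diagonal, and each of its non-zero entries is a corner of $A_j$.
Different copies use different rows and columns. The number of these
corners is the size of the matching, which is the noncommutative rank by
Theorem~\ref{theorem:minmax} and Lemma~\ref{lemma:FR}.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:strong}}

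The next lemma turns ties into forbidden copies. The product of intervals
in its proof is modeled on the direct sum of minors
${\bf H}\langle F \rangle$ in~\cite{K22}.

\begin{lemma} \label{lemma:ties}
Every stable state of $J^*$ that avoids $F^*$ is a strongly stable
matching. If a strongly stable matching exists, then so does such a state.
\end{lemma}
\begin{proof}
A stable state of $J^*$ is sorted. If it avoids $F^*$, then the copies of
levels $0$ and $n+2$ change neither chain. Hence, for every edge $e$,
\begin{equation} \label{eq:extreme}
(X_j^-,Y_j^-)=
\begin{cases}
(X[a_e-1],\,Y[b_e]) & \mbox{if } j=(e,0),\\
(X[a_e],\,Y[b_e-1]) & \mbox{if } j=(e,n+2).
\end{cases}
\end{equation}
These two copies have amount $0$, which is \eqref{eq:strong}.

Now let $\mu$ be a strongly stable matching with chains $X[\cdot]$ and
$Y[\cdot]$. We define a new market on the products of intervals
\begin{equation*}
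\LL_D' := \prod_{i \in [m]}\big[X[i-1],X[i]\big], \qquad
\LL_H' := \prod_{i \in [m]}\big[Y[i-1],Y[i]\big].
\end{equation*}
Both greatest elements have rank $|\mu|$. For $y \in \LL_H'$, let
$\alpha_e'(y)$ have $X[a_e-1] \vee \alpha_e(y_{b_e})$ in coordinate $a_e$
and the least element in every other coordinate. It belongs to $\LL_D'$,
because \eqref{eq:strong} gives
\begin{equation*}
\alpha_e(y_{b_e}) \le \alpha_e(Y[b_e-1]) \le X[a_e].
\end{equation*}
Define $\beta_e'$ symmetrically. Then \eqref{eq:edge} holds with
$\rho_e'(x,y)=\rho_e(x_{a_e},y_{b_e})$. In the new market,
\eqref{eq:stable} says that a copy of $e$ changes only the coordinates
$a_e$ and $b_e$ on the respective sides, and that it changes them by the
rule \eqref{eq:stable} of the original market.

The matching $\mu$ gives a matching of the same size in the new market.
Indeed, replace $X_j$ by the tuple that has $X_j$ in coordinate $a_j$,
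greatest elements before it, and least elements after it. Do the same for
$Y_j$ and $b_j$. Since $\mu$ is sorted, the result is stable.

Let $Z'$ be a stable state of $J_{n+1}$ in the new market. By
Theorem~\ref{theorem:minmax}, it is a maximum matching. So it has size
$|\mu|$, and both of its chains end at the greatest element. Thus, along
the copies with $a_e=i$, coordinate $i$ on the doctor side rises from
$X[i-1]$ to $X[i]$. The same holds on the hospital side.

We now define a state of $J^*$. For $\ell \in [n+1]$, give the copy
$(e,\ell)$ the coordinates $a_e$ and $b_e$ of its two components in $Z'$.
Give $(e,0)$ and $(e,n+2)$ the pairs on the right of \eqref{eq:extreme}.
Within one grade, the orders of $J^*$ agree with those of $J_{n+1}$. By
the previous paragraph, the chain of each grade starts where the chains of
the better grades end. So \eqref{eq:stable} holds on the levels
$1,\dots,n+1$, and \eqref{eq:extreme} holds on the other two. By
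\eqref{eq:strong}, the copies in $F^*$ have amount $0$, and hence they
satisfy \eqref{eq:stable} as well.
\end{proof}

For the rational case we need more, because a forbidden copy uses $X_j^-$
twice and the proof of Lemma~\ref{lemma:bits} does not apply. We describe
the set of all stable states instead.

Fix a list $J$ in a matrix market. Identify a state with the subspace
$\bigoplus_j(X_j \oplus Y_j)$ of $V := \FF^{2n|J|}$. Then $\sqsubseteq$ is
inclusion, and sums and intersections of states are states. Iterating
$\Phi$ from $\{0\}$ and from $V$ gives, in at most $\dim V$ rounds, a
least stable state $Z_0$ and a greatest stable state $Z_1$.

\begin{lemma} \label{lemma:lattice}
Let $Z$ be a state with $Z_0 \subseteq Z \subseteq Z_1$. If
$\Phi(Z) \subseteq Z$ or $\Phi(Z) \supseteq Z$, then $Z$ is stable. The
sum and the intersection of two stable states are stable.
\end{lemma}
\begin{proof}
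The dimensions of the two components of $\Phi(Z)_j$ add up to
$\dim X_j^-+\dim Y_j^-$. So every state satisfies
\begin{equation*}
\dim\Phi(Z)=\dim Z+n-\dim X_{\rm end}-\dim Y_{\rm end}.
\end{equation*}
Hence $\dim X_{\rm end}+\dim Y_{\rm end}=n$ for $Z_0$ and for $Z_1$, and
therefore for every state between them. Such a state has
$\dim\Phi(Z)=\dim Z$, which gives the first claim. For stable $Z$ and
$Z'$, monotonicity gives $\Phi(Z+Z') \supseteq Z+Z'$ and
$\Phi(Z \cap Z') \subseteq Z \cap Z'$. The second claim follows.
\end{proof}

\begin{theorem} \label{theorem:structure}
For every list $J$ in a matrix market, there is a family $\mathcal{B}$ of
linear maps $V \to V$ such that the stable states are exactly the
$\mathcal{B}$-invariant subspaces $Z$ with
$Z_0 \subseteq Z \subseteq Z_1$. We can compute $Z_0$, $Z_1$, and
$\mathcal{B}$ with a number of field operations polynomial in $n$ and
$|J|$, and in polynomial time over $\QQ$.
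\end{theorem}
\begin{proof}
Let $K := Z_1/Z_0$ and $d := \dim K$. We may assume that $d \ge 1$. Extend
the quotient map to a linear map $\pi \colon V \to K$, and choose a linear
map $\sigma \colon K \to Z_1$ such that $\pi\sigma$ is the identity.

Consider the \emph{large market}, in which $A_e$ acts on $\Hom(K,\FF^n)$
by composition, with the same list $J$. Its states are subspaces of
$\Hom(K,V)$. For a basis $q_1,\dots,q_d$ of $K$ and states
$S_1,\dots,S_d$ of the original market, put
\begin{equation*}
\langle S_1,\dots,S_d \rangle :=
\{B \in \Hom(K,V) \mid Bq_i \in S_i \mbox{ for every } i \in [d]\}.
\end{equation*}
In any such basis, the matrices of the large market are block diagonal
with $d$ equal blocks. So its map $\Phi$ sends this state to
$\langle \Phi(S_1),\dots,\Phi(S_d) \rangle$. Thus this state is stable if
and only if every $S_i$ is stable. It also follows that the least and
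greatest stable states of the large market are $\Hom(K,Z_0)$ and
$\Hom(K,Z_1)$. By Lemma~\ref{lemma:lattice}, the large market has a least
stable state $\RR$ containing $\sigma$. Let $\mathcal{B}$ consist of the
maps $B\pi$, where $B$ runs over a basis of $\RR$.

Let $Z$ be stable. Choose a basis of $K$ that begins with a basis of
$\pi Z$. The state $\langle Z,\dots,Z,Z_1,\dots,Z_1 \rangle$, with
$\dim\pi Z$ entries $Z$, is stable and contains $\sigma$. So it contains
$\RR$. This means that $Z$ is $\mathcal{B}$-invariant.

Conversely, let $q \in K$ be non-zero, and choose a basis with $q_1=q$.
The space $\RR q := \{Bq \mid B \in \RR\}$ is a state, since $\RR$ is one.
It contains $Z_0$ and $\sigma q$. Moreover,
\begin{equation*}
\RR+\langle Z_0,Z_1,\dots,Z_1 \rangle
= \langle \RR q,Z_1,\dots,Z_1 \rangle.
\end{equation*}
The left-hand side is stable by Lemma~\ref{lemma:lattice}, so $\RR q$ is
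stable. A $\mathcal{B}$-invariant subspace $Z$ between $Z_0$ and $Z_1$ is
the sum of $Z_0$ and the spaces $\RR q$ for $q$ in a basis of $\pi Z$.
Hence it is a stable state.

To compute $\RR$, let $C$ be the least state of the large market that
contains $\sigma$, and iterate $Z \mapsto \Phi(Z)+C$ from $\{0\}$. The
iterates increase, and they stay inside $\RR$. After at most $d\dim V$
rounds they reach a state $Z$ with $Z=\Phi(Z)+C$. Since
$\Phi(Z) \subseteq Z$, this state contains the least stable state. By
Lemma~\ref{lemma:lattice} it is stable, and so it equals $\RR$.

Over $\QQ$, clear the denominators, and measure a state by the sum of the
heights of its components. Each component enters $\Phi$ at most once. So,
by Lemma~\ref{lemma:height}, one application of $\Phi$ increases this
measure by at most a polynomial additive term, in either market. Hence
$Z_0$ and $Z_1$ have polynomial size, and Gaussian elimination gives
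$\pi$, $\sigma$, and $C$ of polynomial size. Adding $C$ also costs only a
polynomial additive term, by Lemma~\ref{lemma:height} for the identity
matrix. So all iterates have polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:strong}]
The first statement follows from Lemmas~\ref{lemma:da}
and~\ref{lemma:ties}. For matroids and for matrices over a finite field,
each lattice operation takes polynomial time.

Over $\QQ$, apply Theorem~\ref{theorem:structure} to $J^*$. A stable state
$Z$ avoids $F^*$ if and only if $X_j^- \subseteq X_j$ for every
$j \in F^*$. For the first copy in $<_D$, this says that $Z$ contains a
fixed coordinate subspace $C_0$. For each other $j \in F^*$, it says that
$Z$ is invariant under the map $M_j \colon V \to V$ that copies the block
of $X_j^-$ into the block of $X_j$ and puts zero in all other blocks.

Let $Z$ be the least subspace that contains $Z_0+C_0$ and is invariant
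under $\mathcal{B}$ and all $M_j$. Every stable state that avoids $F^*$
lies between $Z$ and $Z_1$. Conversely, if $Z \subseteq Z_1$, then $Z$
itself is a stable state that avoids $F^*$. By Lemma~\ref{lemma:ties}, it
remains to compute $Z$. Start with a basis of $Z_0+C_0$. Apply every map
to every vector kept so far, and keep the result whenever it enlarges the
span. Each kept vector is obtained from an initial one by at most
$\dim V$ of these maps. So this takes polynomial time.
\end{proof}

\section{Conclusion}

We have extended stable and strongly stable matchings from matroids to
ranked lattices, and we have shown that deferred acceptance solves the
maximum matching problem there. For matrices, this gives an elementary
algorithm for the noncommutative rank that uses $O(mn^4)$ field
operations. About $\sqrt{n}$ levels already give an additive error of at
most $\sqrt{n}$. We do not know whether the remaining part can be matched
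faster, as it can in bipartite graphs.

\appendix

\section{Example}

Let $v_1,v_2,v_3$ be the unit vectors of $\FF^3$, and let
$A_iw := v_i \times w$ be the cross product. Every linear combination of
$A_1,A_2,A_3$ is singular. Take one copy of each edge, with
$1 <_D 2 <_D 3$ and $3 <_H 2 <_H 1$. Then \eqref{eq:matrix} is solved by
\begin{equation*}
\begin{array}{lll}
X_1={\rm span}(v_1,v_2), & X_2={\rm span}(v_2), & X_3=\{0\},\\[1mm]
Y_3={\rm span}(v_1), & Y_2={\rm span}(v_1,v_3), & Y_1=\FF^3.
\end{array}
\end{equation*}
Each edge has amount $1$, so the noncommutative rank is $3$. Order the
rows as $v_1,v_3,v_2$ and the columns as $v_3,v_1,v_2$. Then
\begin{equation*}
x_1A_1+x_2A_2+x_3A_3=
\begin{pmatrix}
x_2 & 0 & \boxed{-x_3}\\
0 & \boxed{-x_2} & x_1\\
\boxed{-x_1} & x_3 & 0
\end{pmatrix}.
\end{equation*}
Each boxed entry is a corner of the matrix to which it belongs. These
three corners certify that there is no shrunk subspace, although the
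commutative determinant is zero.

\begin{thebibliography}{99}

\bibitem{CGGRT26}
A.~Chatterjee, S.~Ghosh, R.~Gurjar, R.~Raj, and T.~Thierauf.
\newblock Bipartite matching is in NC.
\newblock Preprint, 2026.

\bibitem{DM17}
H.~Derksen and V.~Makam.
\newblock Polynomial degree bounds for matrix semi-invariants.
\newblock {\em Advances in Mathematics}, 310:44--63, 2017.

\bibitem{DFFS03}
V.~M.~F. Dias, G.~D. da~Fonseca, C.~M.~H. de~Figueiredo, and J.~L.
Szwarcfiter.
\newblock The stable marriage problem with restricted pairs.
\newblock {\em Theoretical Computer Science}, 306:391--405, 2003.

\bibitem{E70}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages
69--87. Gordon and Breach, 1970.

\bibitem{F03}
T.~Fleiner.
\newblock A fixed-point approach to stable matchings and some
applications.
\newblock {\em Mathematics of Operations Research}, 28(1):103--126, 2003.

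\bibitem{FR04}
M.~Fortin and C.~Reutenauer.
\newblock Commutative/noncommutative rank of linear matrices and subspaces
of matrices of low rank.
\newblock {\em S\'eminaire Lotharingien de Combinatoire}, 52:B52f, 2004.

\bibitem{FSG23}
C.~Franks, T.~Soma, and M.~X. Goemans.
\newblock Shrunk subspaces via operator Sinkhorn iteration.
\newblock In {\em Proceedings of the ACM-SIAM Symposium on Discrete
Algorithms}, 2023.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
\newblock College admissions and the stability of marriage.
\newblock {\em The American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GGOW20}
A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson.
\newblock Operator scaling: Theory and applications.
\newblock {\em Foundations of Computational Mathematics}, 20:223--290,
2020.

\bibitem{HH21}
M.~Hamada and H.~Hirai.
\newblock Computing the nc-rank via discrete convex optimization on CAT(0)
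spaces.
\newblock {\em SIAM Journal on Applied Algebra and Geometry},
5(3):455--478, 2021. See also arXiv:1705.02060.

\bibitem{HI22}
H.~Hirai and Y.~Iwamasa.
\newblock A combinatorial algorithm for computing the rank of a generic
partitioned matrix with $2 \times 2$ submatrices.
\newblock {\em Mathematical Programming}, 195:1--37, 2022.

\bibitem{HK26}
C.-C. Huang and Y.~Kobayashi.
\newblock Auction-based algorithms for matroid intersection: Near-linear
query complexity and constant-pass semi-streaming.
\newblock arXiv:2609.38685, 2026.

\bibitem{I94}
R.~W. Irving.
\newblock Stable marriage and indifference.
\newblock {\em Discrete Applied Mathematics}, 48(3):261--272, 1994.

\bibitem{IL86}
R.~W. Irving and P.~Leather.
\newblock The complexity of counting stable marriages.
\newblock {\em SIAM Journal on Computing}, 15(3):655--667, 1986.

\bibitem{IKQS15}
G.~Ivanyos, M.~Karpinski, Y.~Qiao, and M.~Santha.
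\newblock Generalized Wong sequences and their applications to Edmonds'
problems.
\newblock {\em Journal of Computer and System Sciences},
81(7):1373--1386, 2015.

\bibitem{IQS18}
G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam.
\newblock Constructive non-commutative rank computation is in
deterministic polynomial time.
\newblock {\em Computational Complexity}, 27:561--593, 2018.

\bibitem{K22}
N.~Kamiyama.
\newblock Strongly stable matchings under matroid constraints.
\newblock arXiv:2208.11272, 2022.

\bibitem{K26}
N.~Kamiyama.
\newblock Non-uniformly stable common independent sets.
\newblock arXiv:2601.11153, 2026.

\bibitem{Ka14}
T.~Kavitha.
\newblock A size-popularity tradeoff in the stable marriage problem.
\newblock {\em SIAM Journal on Computing}, 43(1):52--71, 2014.

\bibitem{L89}
L.~Lov\'asz.
\newblock Singular spaces of matrices and their application in
combinatorics.
\newblock {\em Boletim da Sociedade Brasileira de Matem\'atica},
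20:87--99, 1989.

\bibitem{Sch67}
W.~M. Schmidt.
\newblock On heights of algebraic subspaces and diophantine
approximations.
\newblock {\em Annals of Mathematics}, 85:430--472, 1967.

\bibitem{S94}
A.~Subramanian.
\newblock A new approach to stable matching problems.
\newblock {\em SIAM Journal on Computing}, 23(4):671--700, 1994.

\bibitem{W26}
N.~Weaver.
\newblock Linear and matrix generalizations of some combinatorial min-max
theorems.
\newblock arXiv:2605.30048, 2026.

\end{thebibliography}
\end{document}
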